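# Protective defection can stabilize cooperation when donors pay for their own assessments

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of indirect reciprocity usually give each donor a ready-made reputation of the recipient. If donors must work out reputations themselves, every check invites a freeloader who skips it. We study an error-free helping game in an infinite, well-mixed population without public assessment. There are only accurate chains of raw records, whose entries carry random numbers. A donor may inspect a chain by any stopping rule and pays for each entry read. We prove that cooperation can withstand neutral drift only if residents sometimes treat the same record differently and their inspections have unbounded depth. For the converse, let help cost $c$ and yield $b$, let punishment cost $\gamma$ and inflict $\beta$, and let acts be witnessed with probability $q$. Suppose that $qb>c$ or $q(b+\beta)>\max\{c,\gamma\}$. For sufficiently small cognitive costs, we construct a mixture of one conditional strategy and a few unconditional players, including defectors, that earns almost $b-c$. It is evolutionarily stable against all inspection strategies, up to differences that never appear in play. Boundary cases aside, the parameter condition is also necessary.

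## Significance Statement

Reputations deter freeloading only if someone pays attention, and attention is itself open to freeloading. Checking the checkers seems merely to postpone the problem. In an error-free model with small inspection costs, we show that selection can end this regress by maintaining a minority who never inspect anyone. Their indiscriminate acts keep every level of moral judgment under selection. We also show that no behaviorally uniform population can keep cooperation stable in this model.

# 1 Introduction

Indirect reciprocity explains cooperation among strangers through reputations (Nowak & Sigmund, 2005). Successful norms distinguish a justified refusal from a selfish one (Ohtsuki & Iwasa, 2006), and this distinction is recursive. To judge a person, one must judge whoever that person refused, and so on into the past. Theory normally leaves this work to a public assessment system. Even then, small information costs can undermine cooperation (Suzuki & Kimura, 2013; Yamamoto et al., 2024).

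Sasaki and Uchida (2026), building on Sasaki et al. (2024, 2025), proposed that defectors supply a remedy. Their integrated strong reciprocators (ISR) coexist with unconditional defectors (ALLD), who act as *evolutionary shields* by exposing players who help without discriminating. However, the checks that detect these players belong to a fixed norm. No mutant can save effort by assessing less carefully. Their model therefore leaves open whether shields can protect the assessment itself.

Related work addresses parts of this problem. Exogenously supplied defectors or committed types can stabilize discrimination (Lotem et al., 1999; Heller & Mohlin, 2018). Takahashi's (2010) equilibria for random matching fail under arbitrarily small observation costs, and Awaya (2014) restored a folk theorem by adding communication. Miyagawa et al. (2008) treated observation costs among fixed partners. These folk theorems concern equilibrium, which gives no protection against drift in responses that are never used. In direct reciprocity with complexity costs, such drift is a known obstacle to evolutionary stability (Volij, 2002; van Veelen & García, 2019).

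We remove the public assessment system and let the whole procedure of inspecting and judging evolve. We then ask three questions. Is behavioral diversity necessary for stable cooperation? Can shields maintained by selection protect cooperation against every cheaper way of judging? When does punishment raise the welfare that can be stably attained?

We answer them for an infinite, error-free population whose records are accurate and carry random numbers. Diversity is necessary at every positive inspection cost, and so is assessment of unbounded depth (Theorem 1). For small cognitive costs, shields sustain nearly full cooperation wherever any stable cooperation is possible, boundary cases aside (Theorem 2). The resulting thresholds are those obtained by Nakamura and Masuda (2011) and Kim and Murase (2025) for free public reputations. What is new is that they remain attainable when the assessment rule is costly and exposed to mutation.

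# 2 Results

## 2.1 Game structure

In each round, every individual acts once as a donor and once as a recipient, with independently drawn partners. An act $a$ costs the donor $c_a$ and changes the recipient's payoff by $b_a$:

- Help (C): $c_C=c$ and $b_C=b$, where $b>c>0$.
- Refusal (D): $c_D=b_D=0$.
- Punishment (P): $c_P=\gamma>0$ and $b_P=-\beta<0$.

We also consider the game without P, for which $\beta$ is read as $0$ in all bounds.

**Records.** Each act produces an entry $(\alpha,\xi)$. The *symbol* $\alpha$ is the act itself with probability $q\in(0,1]$, and is "?" (unwitnessed) otherwise. The *stamp* $\xi$ is an independent uniform number in $[0,1]$, drawn after the act. It represents incidental details of the occasion. If the recipient's record was $h$, the donor's new record is $(\alpha,\xi)h$, the new entry followed by $h$. A record is thus an infinite sequence. It shows what its holder last did, what the recipient of that act had done, and so on. It contains no moral label.

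**Strategies.** A donor reads the recipient's record from the top, decides after each entry whether to continue, and finally acts. Any such procedure is a strategy $\sigma$. On record $h$, it reads $n_\sigma(h)$ entries and takes act $a_\sigma(h)$. Each entry costs $\kappa>0$, and a strategy that reads at all also pays a complexity cost $d\ge0$. The strategies that read nothing are ALLC, ALLD, and ALLP. Randomizing strategies are represented by mixtures.

## 2.2 Payoffs

A population $p$ is a distribution over finitely many strategies. A *steady state* $\mu$ is a distribution of records that is reproduced by one round of play. One always exists (§S1). The holder of record $h$ expects to receive

$$\Phi(h)=\sum_\sigma p(\sigma)\,b_{a_\sigma(h)}.\qquad(1)$$

The value of taking act $a$ toward that holder is

$$W(a,h)=-c_a+q\int_0^1\Phi((a,\xi)h)\,d\xi,\qquad(2)$$

and the payoff of $\sigma$ is

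$$U_\sigma=\mathbb E_\mu\big[W(a_\sigma(h),h)-\kappa n_\sigma(h)-d\,\mathbf 1\{n_\sigma\ge1\}\big]+U_0.\qquad(3)$$

The term $U_0=(1-q)\,\mathbb E_\mu\int\Phi((?,\xi)h)\,d\xi$ is common to all strategies. By stationarity, the average payoff $\bar U$ is the mean of $b_a-c_a$ over all acts, minus the mean cognitive cost.

## 2.3 Evolutionary stability

Two strategies are *equivalent* at $\mu$ if they read equally many entries and take the same act on $\mu$-almost every record. A *silent variant* of $p$ is a population that gives each equivalence class the same frequency as $p$ does. It shares the steady state $\mu$ and can replace $p$ by neutral drift.

We call $(p,\mu)$ **evolutionarily stable** if it meets two conditions.

- **ES1 (drift).** In every silent variant of $p$, including $p$ itself, no strategy earns more than the population average at $\mu$.
- **ES2 (invasion).** For every finite set of strategies, there is a $\delta>0$ with the following property. Let $p'$ be any population on that set, and let $0<x<\delta$. In every steady state of $(1-x)p+xp'$, the residents $p$ earn on average at least as much as the mutants $p'$. They earn strictly more unless $p'$ is a silent variant of $p$.

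ES2 is the invasion-barrier condition of Maynard Smith (1982), up to differences that never appear in play. ES1 ensures that drift in these differences gives no strategy a payoff advantage, as it does in an indirect invasion (van Veelen, 2012).

## 2.4 Limits on stable cooperation

**Theorem 1.** *Let $\kappa>0$ and $d\ge0$. Suppose that $(p,\mu)$ satisfies ES1 and that help is given with positive probability. Then:*

*(a) Two resident strategies take different acts on a set of records of positive probability.*

*(b) For every $L$, some resident reads more than $L$ entries with positive probability.*

*(c) Either $qb\ge c$, or punishment is available and $q(b+\beta)\ge\max\{c,\gamma\}$.*

*(d) $\bar U\le b-c-\dfrac{c\,(\kappa+d)}{q(b+\beta)}$.*

By (a), no rule assigning an act to each record can be obeyed by everyone in a stable cooperative population. By (b), every assessment that stops at a fixed depth unravels, however small the cost of reading.

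## 2.5 Stability under assessment costs

Consider the strict form of condition (c):

$$qb>c,\quad\text{or punishment is available and}\quad q(b+\beta)>\max\{c,\gamma\}.\qquad(4)$$

We choose a *sanction* $S$ as follows. If $qb>c$ and punishment is unavailable or has $\gamma>c$, let $S=\mathrm D$. Otherwise, let $S=\mathrm P$. The *shields* are the unconditional strategies whose act costs no more than either helping or sanctioning:

| Sanction | Shields |
|---|---|
| Refusal | ALLD |
| Punishment, $\gamma<c$ | ALLD, ALLP |
| Punishment, $\gamma>c$ | ALLD, ALLC |
| Punishment, $\gamma=c$ | ALLD, ALLC, ALLP |

**Theorem 2.** *Assume Eq. (4), and let $\eta>0$. For all sufficiently small $\kappa>0$ and $d\ge0$, there is an evolutionarily stable state with $\bar U>b-c-\eta$. It consists of one conditional strategy and the shields, each at positive frequency. If $c_S<c$, the state can be chosen so that $\bar U=b-c-O(\kappa+d)$.*

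The last estimate has the optimal order, by Theorem 1(d). No relation between $\kappa$ and $d$ is required. The constructed state is also Lyapunov stable under the replicator dynamics of any finite set of strategies containing its residents (§S6.4).

We call the conditional strategy the *auditing reciprocator* (AR). It is defined in Section 4 and combines three features.

- **A verdict that requires the full audit.** AR reads until it reaches an entry with a special stamp. That stamp settles a lottery, which occasionally calls for sanctioning even a blameless recipient. A donor who stops early risks taking the wrong act.
- **Proportionate sanctions.** A wrong act that is no costlier than the right one raises the probability of being sanctioned. Ordinarily, the increase only slightly outweighs what the offender saved. Never starting an audit is then exactly as profitable as completing one, while abandoning an audit midway is strictly worse.
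- **Escalation.** The sanction becomes more likely when the latest offense in the audited entries was of the same kind. Each shield therefore loses fitness as it spreads.

The first feature adapts the idea of motivating monitors by random tests (Miyagawa et al., 2008; Rahman, 2012). The third supplies the negative frequency dependence that upstream reciprocity provides in ISR.

## 2.6 Welfare analysis

**Corollary.** *As $\kappa\downarrow0$ and $d\to0$, the supremum of $\bar U$ over evolutionarily stable states tends to $b-c$ if Eq. (4) holds. It equals $0$ if condition (c) of Theorem 1 fails. Boundary cases aside, the option to punish therefore raises this limit exactly when*

$$qb<c\quad\text{and}\quad\max\{c,\gamma\}<q(b+\beta).\qquad(5)$$

For example, take $b=3$, $c=1$, $\beta=1.5$, and $\gamma=0.5$, as in Sasaki and Uchida (2026). Punishment lowers the threshold for $q$ from $1/3$ to $2/9$.

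# 3 Discussion

Our first question concerned the necessity of diversity. In a uniform population, wrong acts never occur, so the response to them can drift toward complete leniency. Once it has, further reading eventually ceases to repay its cost. This argument covers every inspection strategy in the model, including those of unbounded depth.

Our second question concerned the regress of freeloaders. One might expect each level of checking to need its own class of violators. Theorem 2 shows that at most three unconditional types suffice. They act without looking, so they commit offenses in every context that arises, including the judgment of other judges. Removing any one of them exposes AR to drift (§S6.1).

The list of shields also gives a different view of second-order freeloading and antisocial punishment. Under the fixed norm of ISR, both are excluded. In our construction, unconditional cooperators help to protect expensive punishment, and indiscriminate punishers help to protect cheap punishment. Each keeps under selection the check that detects it.

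Our third question concerned welfare. When refusal is a sufficient threat, punishment adds nothing in the limit of small cognitive costs, in keeping with the skepticism of Ohtsuki et al. (2009). When acts often go unwitnessed, it can make the difference between no cooperation and almost full cooperation. This advantage, found under public assessment by Murase (2024) and Kim and Murase (2025), survives the removal of the assessment system.

The analysis has limitations. Records are accurate, cost nothing to write, and carry stamps, and each new act replaces its author's previous record. We do not treat errors, finite populations, or disagreement about facts (Uchida, 2010). AR is tuned to the parameters, and its basin of attraction may be small. ES2 is proved for the constructed population, whereas its silent variants are shown only to remain equilibria. Finally, ALLD is always stable as well, so the results explain the persistence of cooperation and leave its origin open.

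# 4 Materials and methods

**Strategy space.** Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ entries. A strategy is a stopping time $n_\sigma$ together with an $\mathcal F_{n_\sigma}$-measurable act. For almost every sequence of stamps, it must stop whatever the symbols are.

**Constants.** Assume Eq. (4). Let $\mathcal O=\{a:c_a\le\min(c,c_S)\}$ be the set of the shields' acts. Inspection of the table gives a $\Delta>0$ such that

$$c_a-c_r\ge\Delta\quad\text{whenever }a\notin\mathcal O,\ r\in\{\mathrm C,S\},\ a\ne r.\qquad(6)$$

Take $\Delta=1$ if $\mathcal O$ contains every act. Define

$$K_0=q(b-b_S),\qquad\chi=\frac{K_0-\max\{c,c_S\}}{4K_0}\in(0,\tfrac14),\qquad M=\chi K_0.$$

Choose $0<\varepsilon\le\min\{\chi,\Delta/(2K_0)\}$. Let $\pi=\varepsilon$ if $\mathrm C\in\mathcal O$, and $\pi=1/2$ otherwise. Put

$$\lambda=\chi q\pi^2/12,\qquad K=(1-\lambda)K_0,\qquad\ell=\kappa/\lambda+d.$$

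The cognitive costs are required to satisfy

$$\ell\le\min\{\chi\lambda M\pi/2,\ \Delta\varepsilon/8\}.\qquad(7)$$

**Audits.** By splitting its binary digits, we regard a stamp as a sequence of independent uniform variables $\xi^*,\xi^0,\xi^1,\dots$. An entry is *marked* if $\xi^*<\lambda$. Let $N(h)$ be the position of the first marked entry, and call the first $N$ entries the *block*. AR reads exactly the block, so its expected cognitive cost is $\ell$.

**Verdicts.** AR assigns each record a status $s(h)$. The status specifies a *prescribed act* $r\in\{\mathrm C,S\}$, which AR takes, and a *flag* $f\in\{0\}\cup\mathcal O$.

If $N=1$, the status is a special value $o$, with $r=\mathrm C$ and $f=0$. If $N\ge2$, write $h=(\alpha,\xi_1)h'$, let $\xi_N$ be the stamp of the marked entry, and define the lottery number

$$\omega(h)=(\xi_1^0+\xi_N^{N-1})\bmod1.$$

The top entry is an *offense* if $\alpha\in\mathcal O$ and $\alpha\ne r(h')$. The status of $h$ is the following pair $(r,f)$.

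- After an offense, $f=\alpha$, and $r=S$ if and only if $\omega(h)<\varepsilon+t(\alpha,s(h'))$.
- Otherwise, $f=f(h')$, and $r=S$ if and only if $\omega(h)<\varepsilon$.

For a status $s$ that prescribes $r$, and for $a\in\mathcal O\setminus\{r\}$, we set

$$t(a,s)=\frac{c_r-c_a+u(a,s)}{K},\qquad
u(a,s)=\begin{cases}\lambda\rho_a/4,&s=o,\\ \rho_a,&s=(r,0),\\ \lambda M,&s=(r,f),\ f\notin\{0,a\},\\ M,&s=(r,a).\end{cases}\qquad(8)$$

The numbers $\rho_a\in(0,\chi\lambda M)$ are fixed in §S4. Since $\lambda\le\chi$, we have $0<t\le(1-3\chi)/(1-\lambda)\le1-2\chi$. Every lottery threshold therefore lies in $[\varepsilon,1-\chi]$.

Complete proofs follow in the Supplementary Information.

# Supplementary Information

## S1 Steady states

The laws on records with independent uniform stamps form a convex, weakly compact set. One round of play maps this set affinely into itself.

Fix a strategy $\sigma$ and an act $a$. For almost every stamp sequence, König's lemma bounds $n_\sigma$ uniformly over the symbols. Outside a set of stamp sequences of arbitrarily small probability, $\mathbf 1\{a_\sigma=a\}$ therefore depends on boundedly many symbols. By Lusin's theorem, it agrees outside another such set with a continuous function taking values in $[0,1]$. The one-round map is thus weakly continuous, and the Markov–Kakutani theorem gives a steady state.

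Given any steady state, stationarity and Kolmogorov's extension theorem allow us to attach *inputs* to every entry of a random record. These are its donor's strategy, whether the act was witnessed, and its stamp. The inputs at different positions are independent and identically distributed. In particular, $\Pr(N=i)=\lambda(1-\lambda)^{i-1}$ in every steady state.

## S2 Proof of Theorem 1

Under ES1, every resident of every silent variant earns the maximal payoff. No modification of a resident can therefore be a strict improvement.

### S2.1 Parts (c) and (d)

Let $z$ be the frequency of strategies that read. Then $\Phi$ varies by at most $z(b+\beta)$. A resident who replaces help by refusal gains at least $c-qz(b+\beta)$ on each such occasion. Hence

$$z\ge\frac{c}{q(b+\beta)}>0.\qquad(\mathrm S1)$$

Together with $\bar U\le b-c-z(\kappa+d)$, this proves (d). It also proves (c) when punishment is unavailable or $\gamma\le q(b+\beta)$.

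If $\gamma>q(b+\beta)$, refusing is always strictly better than punishing, so residents almost surely never punish. Replacing P by D in all resident strategies gives a silent variant with $0\le\Phi\le b$. The argument for Eq. (S1) now gives $c\le qb$.

### S2.2 Part (b)

This unraveling argument is in the spirit of Bhaskar (1998). Suppose that residents almost surely read at most $L$ entries, with $L$ minimal. By Eq. (S1), $L\ge1$. Truncate every resident strategy after $L$ entries, letting it refuse if it would have continued. This gives a silent variant.

In that variant, $\Phi$ is $\mathcal F_L$-measurable, so each $W(a,\cdot)$ is $\mathcal F_{L-1}$-measurable. A resident about to read entry $L$ gains at least $\kappa$ by stopping and choosing an act that maximizes $W$. This contradicts ES1.

### S2.3 Part (a)

Suppose that all residents take the same act almost surely.

**Step 1: reduction to one strategy.** Given two residents, consider the strategy that follows whichever stops first. It takes the same act, and it is strictly cheaper than one of them unless their stopping times agree almost surely. Thus all residents are equivalent to a single strategy $\sigma$. Write $n=n_\sigma$. By Eq. (S1), $n\ge1$.

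**Step 2: a lenient variant.** A record $(\alpha,\xi)h$ shows a *violation* if $\alpha$ is an act different from $a_\sigma(h)$. This is recognizable after $n(h)+1$ entries. Let $\tilde\sigma$ follow $\sigma$, except that it stops and helps if it has read that far into a record showing a violation. Violations have probability zero under $\mu$. The population consisting of $\tilde\sigma$ alone is therefore a silent variant, and we work in it from now on.

Let $\Phi_j(h')=\Phi(h')$ if $\tilde\sigma$ reads at most $j+1$ entries of $h'$, and let $\Phi_j(h')=b$ otherwise. Define $W_j$ by Eq. (2), with $\Phi_j$ in place of $\Phi$. Each $W_j(a,\cdot)$ is $\mathcal F_j$-measurable. These functions are uniformly bounded and decrease to $W(a,\cdot)$. Moreover,

$$W(a,h)=W_{n(h)-1}(a,h)\quad\text{if }a\ne a_\sigma(h).\qquad(\mathrm S2)$$

Indeed, a donor who reads more than $n(h)$ entries of $(a,\xi)h$ sees the violation and helps.

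**Step 3: reading eventually stops paying.** Put $V_j=\sum_aW_j(a,\cdot)$, and let $a_j$ maximize $W_j(a,\cdot)$. On $\{n>j\}$,

$$W(a_\sigma,h)-W(a_j,h)\le V_j-V_{n-1}.\qquad(\mathrm S3)$$

This is immediate if $a_j=a_\sigma$. Otherwise, Eq. (S2) bounds the left side by $W_j(a_j,h)-W_{n-1}(a_j,h)$, which is one of the nonnegative terms on the right.

Let $v$ be the essential infimum of $V_{n-1}$. For some $j$, the event $B=\{n>j,\ V_j<v+\kappa/2\}$ has positive probability. It belongs to $\mathcal F_j$, so a donor can stop after $j$ entries on $B$ and play $a_j$. On $B$, this saves at least $\kappa$ and, by Eq. (S3), loses at most $\kappa/2$. This contradicts ES1. ∎

## S3 Record dynamics and payoff functions

We now prove Theorem 2. Let $p_y$ contain the shields at frequencies $y=(y_a)_{a\in\mathcal O}$ and AR at frequency $z=1-\sum_ay_a$. Each symbol is determined by the inputs from its own position down to the next marked entry below it. Hence $p_y$ has a unique steady state $\mu_y$.

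Within a block, different lotteries use different variables of the marked stamp. Given $N$ and all the unmarked stamps of the block, the lottery numbers are therefore independent and uniform. Read upward from the marked entry, the statuses form a finite Markov chain $Z_1=o,Z_2,\dots$. In one step, a donor is drawn from $p_y$, the act is witnessed with probability $q$, and a fresh lottery is held. The status of a random record is distributed as $Z_N$, with $N$ independent of the chain.

A donor's own stamp is drawn after the act. Whatever the donor has read, the new entry is unmarked with probability $1-\lambda$, and its lottery number is then uniform. For a record of status $s$ and any $a\ne r$, Eq. (2) thus gives

$$W(r,h)-W(a,h)=\begin{cases}z\,u(a,s)-(1-z)(c_r-c_a),&a\in\mathcal O,\\ c_a-c_r,&a\notin\mathcal O.\end{cases}\qquad(\mathrm S4)$$

Define the *margin* $m_y(a,s)$ to be the first of these expressions for $a\in\mathcal O\setminus\{r\}$. Set it to $0$ for $a=r$ and to $\Delta/2$ for the remaining acts. The advantage of AR over the shield playing $a$ is

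$$G_a(y,\rho)=\mathbb E[m_y(a,Z_N)]-\ell.\qquad(\mathrm S5)$$

If $Q$ is the transition matrix, the law of $Z_N$ is the row of $\lambda(I-(1-\lambda)Q)^{-1}$ indexed by $o$. Hence $G$ extends smoothly to a neighborhood of $y=0$.

## S4 Coexistence of AR and the shields

Let $\pi_a$ be the probability that a lottery with threshold $\varepsilon$ does not prescribe $a$. Thus $\pi_C=\varepsilon$, $\pi_S=1-\varepsilon$, and $\pi_a=1$ otherwise. For $a\in\mathcal O$, we have $\pi_a\ge\pi$.

At $y=0$ there are no offenses, so

$$G_a(0,\rho)=\rho_a\Big[\tfrac{\lambda^2}{4}\mathbf 1\{a\ne\mathrm C\}+(1-\lambda)\pi_a\Big]-\ell.$$

Let $\rho^0$ solve $G(0,\rho^0)=0$. Then

$$0<\rho_a^0<\chi\lambda M,\qquad\pi_a\rho_a^0\ge\frac{\kappa/\lambda}{1-\lambda+\lambda^2/2}>\kappa\Big(1+\frac1\lambda\Big).\qquad(\mathrm S6)$$

The first bound follows from Eq. (7). The second uses $\pi_a\ge1/2$ for $a\ne\mathrm C$, together with $(1+\lambda)(1-\lambda+\lambda^2/2)<1$.

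**Lemma 1.** *Near $(y,\rho)=(0,\rho^0)$, the Jacobian $J=\partial G/\partial y$ satisfies $v\cdot Jv\ge K_0|v|^2$ for all $v$.*

*Proof.* At $(0,\rho^0)$, the entry $\partial G_a/\partial y_{a'}$ is a sum of three terms.

1. Differentiating $z$ in Eq. (S4) contributes $-K\,\mathbb E[t(a,Z_N);r\ne a]$. Its absolute value is at most $K_0$.
2. On statuses whose flag is not $a$, the margin $m_0(a,\cdot)$ lies in $[0,\lambda M]$. Introducing $y_{a'}$ changes the law of $Z_N$ by at most $y_{a'}\mathbb E N=y_{a'}/\lambda$ in total variation. These statuses contribute at most $M$ in absolute value.
3. Statuses with flag $a$ contribute $M\,\partial\Pr(f=a,\,r\ne a)/\partial y_{a'}$. This vanishes for $a'\ne a$.

For $a'=a$, consider paths with exactly one shield donor, acting at the step from $Z_i$ to $Z_{i+1}$, where $2\le i\le N-2$. The act is recorded as an offense with probability $q\pi_a$. The flag then persists, and the last lottery gives $r\ne a$ with probability $\pi_a$. The third term is therefore at least

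$$Mq\pi^2\,\mathbb E(N-3)^+=Mq\pi^2(1-\lambda)^3/\lambda\ge6K_0.$$

The first two terms form a matrix of order at most three, with entries bounded by $5K_0/4$. Its norm is below $4K_0$. Thus $v\cdot Jv\ge2K_0|v|^2$ at $(0,\rho^0)$, and the claim follows by continuity. ∎

## S5 Optimality of the full audit

For a strategy $\sigma$, let $X_\sigma=\{(n_\sigma,a_\sigma)\ne(N,r)\}$ be the event that it departs from AR. Define

$$\psi_\sigma=\begin{cases}m_y(a_\sigma,s)-\kappa(N-n_\sigma)-d\,\mathbf 1\{n_\sigma=0\},&n_\sigma\le N,\\ \kappa,&n_\sigma>N.\end{cases}$$

Both $X_\sigma$ and $\psi_\sigma$ are determined by the block, and $|\psi_\sigma|$ is at most a constant times $N$. For small $y$, all margins with $a\ne r$ are positive. By Eqs. (6) and (S4), $\psi_\sigma$ is then a pointwise lower bound on the payoff advantage of AR over $\sigma$ in $p_y$.

**Lemma 2.** *There is a $g>0$ such that, for all $(y,\rho)$ near $(0,\rho^0)$ with $y\ge0$, every strategy $\sigma$ other than a shield satisfies*

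$$\mathbb E_{\mu_y}\psi_\sigma\ge g\,\mu_y(X_\sigma).$$

*Proof.* Fix $j\ge1$ and condition on $\mathcal F_j$, on the event $\{N>j\}$. Below, $o(1)$ refers to $(y,\rho)\to(0,\rho^0)$. It is uniform in $j$ and in the entries read.

**Step 1: the remaining cost.** Let $s'$ be the status of the unread part of the record. Given only $N>j$ and the first $j$ stamps, the pair $(N-j,s')$ is distributed as $(N,Z_N)$. The observed symbols arise by running the chain for $j$ further steps. Their likelihood $\mathcal L(s')$ therefore depends on this pair only through $s'$.

Compare the chains started at $(r,f)$ and at $(r,0)$. Their probabilities for symbols and prescribed acts agree, except in the lottery that follows the first offense. From then on, their flags coincide. Each outcome of that lottery has probability at least $\varepsilon$, so

$$\mathcal L(r,f)\le\mathcal L(r,0)/\varepsilon.$$

Applying Bayes' rule, and separating flagged from unflagged statuses in the numerator, gives

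$$\mathbb E[N-j\mid\mathcal F_j]\le\max_{s\text{ with flag }0}\mathbb E[N\mid Z_N=s]+\frac{\mathbb E[N;\,Z_N\text{ has a nonzero flag}]}{\varepsilon\,\min_r\Pr(Z_N=(r,0))}.$$

The right side does not depend on $j$ or on the entries. Its first term tends to $\mathbb E[N\mid N\ge2]=1+1/\lambda$. In the second term, the numerator is at most $(1-z)\mathbb E N^2$, while the denominator tends to $\varepsilon^2(1-\lambda)$. Hence

$$\mathbb E[N-j\mid\mathcal F_j]\le1+1/\lambda+o(1).\qquad(\mathrm S7)$$

**Step 2: the loss from guessing.** Condition further on the status beneath the top entry. This determines the flag and the lottery threshold of the whole record. The lottery number remains uniform, because $\xi_N^{N-1}$ has been neither read nor used before.

Let $a\in\mathcal O$. If the flag is $0$, then $r\ne a$ with probability $\pi_a$, and in that case $u=\rho_a$. If the flag is nonzero, then $r\ne a$ with probability at least $\chi\pi_a$, and in that case $u\ge\lambda M\ge\rho_a/\chi$. Therefore

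$$\mathbb E[m_y(a,s)\mid\mathcal F_j]\ge\pi_a\rho^0_a-o(1).$$

For $a\notin\mathcal O$, we have $r\ne a$ with probability at least $\varepsilon$. The expected margin is then at least $\varepsilon\Delta/2\ge4\ell>\kappa(1+1/\lambda)$.

**Step 3: conclusion.** By Step 2 and Eqs. (S6) and (S7), the conditional expectation of $\psi_\sigma$ on $\{n_\sigma=j<N\}$ exceeds a positive constant independent of $j\ge1$ and $\sigma$. On $\{n_\sigma=N,\ a_\sigma\ne r\}$ and on $\{n_\sigma>N\}$, $\psi_\sigma$ itself is bounded away from zero. Outside $X_\sigma$, it vanishes. Finally, an unconditional strategy with act $a\notin\mathcal O$ has $\mathbb E\psi_\sigma\ge(1-\lambda)\varepsilon\Delta/2-\ell>0$. ∎

## S6 Evolutionary stability

At $y=0$, the matrix $\partial G/\partial\rho$ is diagonal with positive entries. By the implicit function theorem, every sufficiently small $y^*$ with positive coordinates admits a $\rho$ near $\rho^0$ with $G(y^*,\rho)=0$. Fix such a pair inside the neighborhoods of Lemmas 1 and 2. Write $p^*=p_{y^*}$ and $\mu^*=\mu_{y^*}$. By Lemma 1,

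$$(y-y^*)\cdot G(y,\rho)\ge K_0|y-y^*|^2\quad\text{for }y\text{ near }y^*.\qquad(\mathrm S8)$$

Call a strategy a *clone* if it is equivalent to AR at $\mu^*$. Call it a *deviant* if it is neither a clone nor a shield.

### S6.1 Drift

A silent variant of $p^*$ consists of the same shields and of clones. Let $h\sim\mu^*$ and $a\in\mathcal O\cup\{r(h)\}$. A positive fraction of residents take act $a$ toward $h$. By stationarity, clones therefore treat $(a,\xi)h$ as AR does, almost surely. So $W(a,h)$ is unchanged for these acts.

After any other act, AR already helps except with probability $(1-\lambda)\varepsilon$. No variant can raise the value of such an act by more than $K_0\varepsilon\le\Delta/2$. Thus $\psi_\sigma$ remains a lower bound on the advantage of AR in every silent variant. Clones and shields earn $U_{\rm AR}$, and by Lemma 2 every deviant earns less. This proves ES1.

Every shield is needed here. If $y_a=0$ for some $a\in\mathcal O$, the variant of AR that always helps immediately after an offense $a$ is silent. In that variant, taking $a$ instead of $r\ne a$ gains $c_r-c_a+zK\varepsilon>0$, so ES1 fails.

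### S6.2 Records during an invasion

Fix a finite set of strategies. Let $p'$ be a population on it, with shield frequencies $y'$ and total deviant frequency $w$. For $0<x\le1/2$, let $\hat\mu$ be any steady state of $\hat p=(1-x)p^*+xp'$. Put $y=(1-x)y^*+xy'$. The letter $\Gamma$ denotes constants independent of $p'$, $x$, and $\hat\mu$.

**Lemma 3.** *Records $h\sim\hat\mu$ and $h^\circ\sim\mu_y$ can be constructed with common stamps so that their blocks agree almost surely outside an event $B$ satisfying $\mathbb E[N;B]\le\Gamma xw$.*

*Proof.* Attach inputs to $h$ as in §S1, noting also whether each donor is a resident or a mutant. Construct $h^\circ$ from the same inputs, with all clones and deviants replaced by AR. Then $h^\circ\sim\mu_y$.

Let $T$ be the position of the second marked entry produced by a resident, so that $T>N$. Let $B$ be the event that a deviant produced an entry above position $T$. The donor's type at position $i$ is independent of all stamps and of the inputs above $i$. Hence

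$$\mathbb E[N;B]\le\sum_i xw\,\mathbb E[N;\,i\le T]\le xw\,\mathbb E T^2\le\Gamma xw.$$

Call a symbol *regular* if it has positive probability under $\mu^*$. Residents produce only regular symbols, whatever record they meet. Under $\mu^*$, the symbol of the marked entry is independent of the rest of the block, because AR ignores it. Also, the block law of $\mu_y$ is absolutely continuous with respect to that of $\mu^*$. Indeed, a block depends on finitely many inputs, and all its possible donor types occur in $p^*$.

It follows that every clone agrees with AR on almost every $\mu_y$-block, even if the marked symbol is replaced by another regular symbol.

Outside $B$, proceed upward from position $T$, whose symbol is regular. Each donor meets the same block in $h$ as in $h^\circ$, except possibly for that symbol. Each donor is a shield or a clone, and so produces the same symbol in both records. By induction, the first $T-1\ge N$ entries agree. ∎

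### S6.3 Invasion

Take $x$ small enough for Lemma 2 and Eq. (S8) to apply to $y$. The functions $W$ of the populations $\hat p$ and $p_y$ differ everywhere by at most $\Gamma x$. Outside $B$, and for $a\in\mathcal O\cup\{r(h)\}$, clones almost surely treat $(a,\xi)h$ as AR does. There the difference is at most $\Gamma xw$. We obtain three estimates for payoffs in $(\hat p,\hat\mu)$.

- **Shields.** The expected cognitive cost of AR is $\ell$ in every steady state. By Lemma 3, its advantage over the shield playing $a$ differs from $G_a(y,\rho)$ by at most $\Gamma xw$.
- **Clones.** A clone $\sigma$ agrees with AR outside $B$ and gains at most $\Gamma N$ on $B$. Thus $U_{\rm AR}-U_\sigma\ge-\Gamma xw$.
- **Deviants.** For a deviant $\sigma$, Lemmas 2 and 3 give
$$U_{\rm AR}-U_\sigma\ge\mathbb E\psi_\sigma(h^\circ)-\Gamma x\ge g\,\mu_y(X_\sigma)-\Gamma x.$$

Coupling the donors down to the second marked entry shows that $|\mu_y(X_\sigma)-\mu^*(X_\sigma)|\le\Gamma x$. Each of the finitely many deviants has $\mu^*(X_\sigma)>0$. Hence there is a $g'>0$ such that $U_{\rm AR}-U_\sigma\ge g'$ for all of them when $x$ is small.

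The average advantage of residents over mutants is therefore at least

$$(y'-y^*)\cdot G(y,\rho)+g'w-\Gamma xw\ \ge\ xK_0|y'-y^*|^2+w\,(g'-\Gamma x).\qquad(\mathrm S9)$$

The inequality uses Eq. (S8) and $y-y^*=x(y'-y^*)$. For $x$ below a bound independent of $p'$, the right side is nonnegative. It vanishes only when $w=0$ and $y'=y^*$, which means that $p'$ is a silent variant. This proves ES2.

### S6.4 Replicator dynamics

Take a finite strategy set that contains the residents. Every population near $p^*$ has the form $(1-x)p^*+xp'$ with small $x$. Along any solution of $\dot p(\sigma)=p(\sigma)(U_\sigma-\bar U)$, consider the usual entropy function $\sum_\sigma p^*(\sigma)\log[p^*(\sigma)/p(\sigma)]$ (Hofbauer & Sigmund, 1998). Its derivative is $-x$ times the residents' advantage, which is nonpositive by Eq. (S9). Thus $p^*$ is Lyapunov stable, whichever steady states are selected.

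## S7 Welfare conditions

As $y^*\to0$, the sanction is used with limiting probability $(1-\lambda)\varepsilon$, and help is given otherwise. Hence

$$\bar U\to b-c-(1-\lambda)\,\varepsilon\,(b-c-b_S+c_S)-\ell.$$

Since $\ell\le\Delta\varepsilon/8$, a sufficiently small $y^*$ gives $\bar U\ge b-c-\Gamma_0\varepsilon$, where $\Gamma_0$ depends only on the parameters of the helping game. Given $\eta$, choose an admissible $\varepsilon<\eta/\Gamma_0$. Equation (7) then holds for all sufficiently small $\kappa$ and $d$.

If $c_S<c$, then $\mathrm C\notin\mathcal O$, so $\pi$ and $\lambda$ do not depend on $\varepsilon$. For small costs we may take $\varepsilon=8\ell/\Delta$, and the loss is $O(\kappa+d)$. This completes the proof of Theorem 2. ∎

For the Corollary, the first assertion follows from Theorem 2 and $\bar U\le b-c$. If condition (c) of Theorem 1 fails, no stable state involves help, so $\bar U\le0$.

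The value $0$ is attained by the ALLD population, which is always stable. It has no other silent variant. When mutants have frequency $x$, any other strategy pays at least $\min\{\kappa,c,\gamma\}$ more than ALLD per round (omitting $\gamma$ if punishment is unavailable) and receives at most $x(b+\beta)$ more. Comparing the games with and without punishment now gives Eq. (5). ∎
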